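# The Price of Not Alternating: Optimal Bregman Distances for Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman Proximal Gradient (BPG) method updates both factors of a matrix factorization at once, at a speed that depends on the choice of a kernel. We optimize over this choice. Let $A$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, let $K$ be the factorization rank, and consider kernels that are valid for all data of spectral norm at most $\sigma>\sigma_1$. The best local contraction factor is exactly $(\sigma+\sigma_{K+1})/(\sigma+\sigma_K)$, and a new explicit kernel attains it. The lower bound persists when the kernel knows much more about $A$. It has a global version for almost every initialization, and a finite-time version that needs no second derivatives. Hence none of these kernels matches alternating least squares on ill-conditioned data. Backtracking with a Gram kernel does remove the condition number locally, and its update has a closed form.

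## 1 Introduction

Given $A\in\mathbb R^{M\times N}$, the basic matrix factorization problem is

$$\min_{U\in\mathbb R^{M\times K},\,Z\in\mathbb R^{K\times N}}\ g_A(U,Z):=\tfrac12\|A-UZ\|_F^2. \tag{1.1}$$

It is usually solved by alternating between $U$ and $Z$. Mukkamala and Ochs [1] showed that the non-alternating BPG method [2, 3] and its inertial variant CoCaIn BPG [4] also apply, with the kernel

$$h_a(U,Z)=\tfrac34\big(\|U\|_F^2+\|Z\|_F^2\big)^2+\tfrac12\|A\|_F\big(\|U\|_F^2+\|Z\|_F^2\big).$$

In their experiments BPG with a constant step was the slowest method, while its backtracking variants did well. They suggested that the kernel might not be optimal.

A natural benchmark is alternating least squares (ALS). On (1.1) it is subspace iteration [5], so its speed depends on $\sigma_{K+1}/\sigma_K$ and not on the condition number $\sigma_1/\sigma_K$. This leads to our question: *how fast is BPG with the best possible kernel, and can it match ALS?*

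A kernel built from all of $A$ could hide the factorization inside its own subproblem. We therefore consider kernels that, like $h_a$, see only a summary of the data.

**Contributions.**

- We prove a lower bound on the local rate that holds for every such kernel with a nondegenerate Hessian (Theorem 2.1). For smooth strongly convex kernels, it bounds the asymptotic rate from almost every initialization (Theorem 2.2).
- We prove a finite-time bound for arbitrary $C^1$ kernels (Theorem 2.3). From explicit starting points, BPG needs $\Omega(\sigma_1/\sigma_K)$ iterations, while ALS terminates after one sweep.
- We construct a kernel that attains the local bound exactly (Theorem 2.4).
- We show that a Gram kernel is nearly optimal, and that backtracking makes its local rate independent of $\sigma_1/\sigma_K$ (Theorem 2.5).

**Simple Illustration.** The last scheme is short. Fix $\tau>0$.

> Form
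> $$W=\begin{pmatrix}U(U^\top U+\tau I)+AZ^\top\\ Z^\top(ZZ^\top+\tau I)+A^\top U\end{pmatrix},\qquad W^\top W=O\,\mathrm{diag}(\omega_j)\,O^\top,$$
> with $O$ orthogonal. For $j=1,\dots,K$, let $r_j>0$ solve $\omega_jr_j^3+\tau r_j=1$. The next iterate is
> $$\begin{pmatrix}U^+\\ (Z^+)^\top\end{pmatrix}=W\,O\,\mathrm{diag}(r_j)\,O^\top. \tag{1.2}$$

The single cubic equation of [1] becomes $K$ cubic equations. For $\tau\ge\sigma_1$, the step is a descent step everywhere. For $\tau\le\sigma_K$ and $A$ of rank $K$, it shrinks the residual by a factor $3/4$ or better, up to an arbitrarily small loss, near balanced solutions.

### 1.1 Related Work

**Kernels for factorization.** Dragomir, d'Aspremont and Bolte [6] introduced norm and Gram kernels for symmetric low-rank problems. The kernel behind (1.2) is their Gram kernel, applied to the stacked factors. Sufficient conditions on the coefficients of such kernels appear in [1, 6, 7], and iterate-dependent kernels in [8]. Ahmadi and Hall [9] optimize convex decompositions of one fully known polynomial. We know of no earlier bound on the rate of (1.1) over all kernels.

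**Lower bounds for Bregman methods.** Known bounds choose the kernel adversarially [10] or fix it [11], and then construct a hard convex objective. Here the objective is fixed, and the kernel is chosen in favor of the algorithm.

**Preconditioning.** Scaled gradient descent [12] has a local rate independent of the condition number. Our results show that BPG cannot reproduce this with a fixed admissible kernel at its certified step size.

**Tools.** Reading a local rate from the Hessians of the objective and of its majorant is classical [13]. Theorem 2.2 uses the cone argument of stable manifold theory [14]. That theory was applied to saddle avoidance for Bregman methods in [15]. Theorem 2.3 starts from the three-point identity [16].

## 2 Problem Setting and Results

**Notation.** We write $X=(U,Z)$ for points and $H=(H_1,H_2)$ for directions. From now on $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. For a symmetric operator $G$, let $G[H]=\langle H,GH\rangle$. Let $A=\sum_i\sigma_iu_iv_i^\top$ be an SVD, let $A_K$ be its rank-$K$ truncation, and let $e(X)=g_A(X)-\min g_A$.

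Except in Theorem 2.3, we assume $K<\min(M,N)$ and $\sigma_K>\sigma_{K+1}$. Put

$$\hat U=(u_1,\dots,u_K),\qquad \hat V=(v_1,\dots,v_K),\qquad S=\mathrm{diag}(\sqrt{\sigma_1},\dots,\sqrt{\sigma_K}).$$

By the Eckart–Young theorem, the minimizers form the $K^2$-dimensional manifold

$$\mathcal M=\{(\hat US\Gamma,\ \Gamma^{-1}S\hat V^\top):\ \Gamma\text{ invertible}\}.$$

A minimizer is *balanced* if $\Gamma$ is orthogonal.

**Definition 2.1.** A *kernel* is a convex $C^1$ function $h$ on $\mathbb R^{M\times K}\times\mathbb R^{K\times N}$. It *certifies* a matrix $B$ if $h-g_B$ is convex. It is *$\sigma$-admissible* if it certifies every $B$ with $\|B\|_2\le\sigma$.

Certification is the upper half of the $L$-smad property of [1, 3], with $L$ normalized to one. The full property also requires $h+g_B$ to be convex. For example, $h_a$ is $\|A\|$-admissible. This follows from [1, Proposition 2.1] with zero data, together with the convexity of $\frac\sigma2\|X\|^2\pm\langle B,UZ\rangle$ for $\|B\|_2\le\sigma$.

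For differentiable $f$, write $D_f(Y,X)=f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle$. A BPG step minimizes $\langle\nabla g_A(X^k),\cdot\rangle+\lambda_k^{-1}D_h(\cdot,X^k)$. Equivalently,

$$\nabla h(X^{k+1})=\nabla h(X^k)-\lambda_k\nabla g_A(X^k). \tag{2.1}$$

If $h$ certifies $A$, steps $\lambda_k\le1$ never increase $g_A$. We call them *certified*.

### 2.1 Lower Bounds for Every Kernel

We allow three kinds of information about the data: a norm bound, the whole spectrum, or the norm together with many linear measurements.

**Assumption A.** One of the following holds. In cases (ii) and (iii), $A$ has rank $K$ and we set $\sigma=\sigma_1$.

- (i) $h$ is $\sigma$-admissible and $\sigma\ge\sigma_1$.
- (ii) $h$ certifies every matrix with the same singular values as $A$, and $\min(M,N)>K^2+K$.
- (iii) For some linear map $\ell:\mathbb R^{M\times N}\to\mathbb R^m$ with $m<(M-K)(N-K)$, the kernel $h$ certifies every $B$ with $\ell(B)=\ell(A)$ and $\|B\|_2=\sigma_1$.

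Define

$$\chi=\frac{\sigma+\sigma_K}{\sigma_K-\sigma_{K+1}},\qquad\text{so that}\qquad 1-\frac1\chi=\frac{\sigma+\sigma_{K+1}}{\sigma+\sigma_K}.$$

**Theorem 2.1 (Local lower bound).** *Let Assumption A hold, and let $\nabla h$ have a positive definite derivative at $X_*\in\mathcal M$. There is a direction $H$ such that, for $X^0=X_*+\varepsilon H$, any steps $0<\lambda_k\le\lambda\le\chi$ and every $n$,*

$$\liminf_{\varepsilon\to0}\frac{e(X^n)}{e(X^0)}\ \ge\ \Big(1-\frac\lambda\chi\Big)^{2n}.$$

*Suppose instead that each step is taken from $X^k+\gamma_k(X^k-X^{k-1})$, where $\gamma_k\in[0,1]$ and $X^{-1}=X^0$. Then the same limit is at least $\big(1-\lambda n(n+1)/(2\chi)\big)^2$ whenever $\lambda n(n+1)\le2\chi$. In both cases the parameters may be chosen adaptively.*

Thus certified steps need order $\chi$ iterations to halve the error, and at least order $\sqrt\chi$ with inertia. The slow direction is also the one that typical trajectories encounter.

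**Theorem 2.2 (Almost every initialization).** *Let Assumption A hold, let $h$ be $C^3$ and strongly convex, and let $\lambda_k=\lambda\in(0,1)$. For Lebesgue almost every $X^0$,*

$$\limsup_{k\to\infty}e(X^k)^{1/(2k)}\ge1-\lambda/\chi.$$

### 2.2 A Finite-Time Bound without Second Derivatives

An irregular kernel might try to imitate alternation, by being flat in $U$ at one iterate and flat in $Z$ at the next. The following result excludes this. It limits how fast BPG can learn the part of $A$ that neither initial factor sees.

**Theorem 2.3.** *Let $A$, $K$ and $X^0$ be arbitrary. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $\ker (U^0)^\top$ and $\ker Z^0$, and set*

$$\rho=\|A-U^0Z^0\|,\qquad \beta=\|\Pi_1A\Pi_2\|.$$

*Assume one of the following for the kernel $h$.*

- *(a) $h$ is $\sigma$-admissible and $s:=\sigma-\sigma_1-\rho>0$.*
- *(b) $h\pm g_B$ are convex for all $\|B\|_2\le s$, where $s\ge\sigma_1$.*

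*Then every sequence (2.1) with $0<\lambda_k\le1$ satisfies*

$$\|A-U^nZ^n\|\ \ge\ \beta-\frac{4\rho^2}{s}\,n\qquad\text{for all }n.$$

**Example.** Let $A$ have rank $K<\min(M,N)$, and fix $\alpha\in(0,\pi/2)$. Start from $(\hat US,S\hat V^\top)$, with $u_K$ replaced by $u_K\cos\alpha+u_{K+1}\sin\alpha$ and $v_K$ rotated in the same way. Then $\rho^2=2\sigma_K^2\sin^2\alpha$ and $\beta=\sigma_K\sin^2\alpha$. Every kernel as in (b) therefore gives

$$\|A-U^nZ^n\|\ge\tfrac12\sigma_K\sin^2\alpha\qquad\text{for all } n\le\frac{\sigma_1}{16\,\sigma_K}.$$

From the same point, ALS first computes $U=A(Z^0)^\dagger$. This matrix has the range of $A$, because $Z^0\hat V$ is invertible. The following update of $Z$ gives $UZ=A$ exactly.

### 2.3 An Optimal Bregman Distance

Let $(\cdot)_+$ denote the positive part of a symmetric matrix, and define

$$h_\star(U,Z)=\tfrac12\|UZ\|^2+\tfrac\sigma2\|X\|^2+\tfrac14\|(U^\top U-\sigma I)_+\|^2+\tfrac14\|(ZZ^\top-\sigma I)_+\|^2.$$

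The first term is the non-convex quartic part of the objective itself. The last two terms restore convexity, and they vanish near the balanced solutions when $\sigma_1<\sigma$.

We say that an iteration has *local factor at most $\theta$* at $X_*$ if the following holds for each $\vartheta\in(\theta,1)$: every sequence started close enough to $X_*$ converges to a minimizer, with $e(X^{k+1})\le\vartheta^2e(X^k)$ for all $k$.

**Theorem 2.4 (Optimal kernel).** *The function $h_\star$ is a strictly convex, supercoercive, $\sigma$-admissible kernel. If $\sigma_1<\sigma$, then BPG with $h_\star$ and $\lambda_k=1$ has local factor at most*

$$\frac{\sigma+\sigma_{K+1}}{\sigma+\sigma_K}$$

*at every balanced minimizer.*

This matches Theorem 2.1. The same kernel is optimal for all such $A$ simultaneously, and $\sigma$ may be arbitrarily close to $\sigma_1$.

### 2.4 Closed Form Updates and Backtracking

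We do not have a closed form for the step of $h_\star$. Consider instead

$$h_{\nu,\tau}=\tfrac12\|UZ\|^2+\nu\psi+\tfrac\tau2\|X\|^2,\qquad \psi=\tfrac14\|U^\top U\|^2+\tfrac14\|ZZ^\top\|^2.$$

Identify $X$ with the stacked matrix $\binom{U}{Z^\top}$. Then $h_{1,\tau}=\frac14\|X^\top X\|^2+\frac\tau2\|X\|^2$ is a Gram kernel [6].

**Theorem 2.5.** *Let $X_*$ be a balanced minimizer, let $\sigma\ge\sigma_1$, and use unit steps.*

1. *The BPG step for $h_{1,\tau}$ is (1.2).*
2. *The kernel $h_{1,\sigma}$ is $\sigma$-admissible. Its local factor is at most $1-\frac{\sigma_K-\sigma_{K+1}}{\sigma+3\sigma_K}$.*
3. *The functions $h_{2,\sigma}\pm g_B$ are convex for all $\|B\|_2\le\sigma$. The local factor of $h_{2,\sigma}$ is at most $1-\frac{\sigma_K-\sigma_{K+1}}{\sigma+4.5\sigma_K}$.*
4. *Let $0<\tau\le\sigma_K$. The local factor of $h_{1,\tau}$ is at most $1-\frac14(1-\sigma_{K+1}/\sigma_K)$. Every sequence started close enough to $X_*$ satisfies*
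$$D_{g_A}(X^{k+1},X^k)\le D_{h_{1,\tau}}(X^{k+1},X^k)\qquad\text{for all }k.$$

The last inequality is the backtracking test of [1, 4] with $\bar L_k=1$. Backtracking started at $\bar L_0=1$ therefore keeps the unit step. Global certification would allow a step of at most $\tau/\sigma_1$, as the Hessians at the origin show.

## 3 Comparison of Kernels

Write the local factor at a balanced minimizer as $1-(\sigma_K-\sigma_{K+1})/t$, so that smaller $t$ is better. The row for $h_a$ is verified at the end of Section B.5.

| Kernel | Step | $t$ |
|---|---|---|
| any kernel in Theorem 2.1 | certified | $\ge\sigma+\sigma_K$ |
| $h_\star$ | certified | $=\sigma+\sigma_K$ |
| $h_{1,\sigma}$ (closed form) | certified | $\le\sigma+3\sigma_K$ |
| $h_{2,\sigma}$ (full $L$-smad property) | certified | $\le\sigma+4.5\sigma_K$ |
| $h_a$ of [1] | certified | $\ge\lVert A\rVert+6(\sigma_1+\dots+\sigma_K)$ |
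| $h_{1,\tau}$ with $\tau\le\sigma_K$ | backtracking | $\le4\sigma_K$ |

The suspicion in [1] is thus correct. Compared with $\sigma_1+\sigma_K$, the kernel $h_a$ loses a factor of at least $3.5$, and a factor of order $K$ when the leading singular values are comparable. However, no admissible kernel removes the remaining factor $\sigma_1/\sigma_K$ at certified steps.

## Conclusion and Extensions

A fixed, globally certified Bregman distance for matrix factorization must pay for the condition number, and we determined the exact local cost. The upper bounds are local and concern balanced minimizers. We do not claim that $h_\star$ is optimal far from them. The best kernels for non-negative factorization, matrix completion and products of more than two factors are not determined here.

## Appendix A. Discussion

**Alternation uses two kernels.** For each $t>0$, the kernel $h^t(U,Z)=h_\star(tU,Z/t)$ is $\sigma$-admissible, because $g_B$ is invariant under this scaling. Its unit step minimizes $g_A(X+H)+D_{h^t-g_A}(X+H,X)$ over $H$. As $t\to0$, the second term tends to $0$ if $H_2=0$, and to $+\infty$ otherwise by (B.6). The limiting subproblem is the ALS update of $U$. The limit $t\to\infty$ gives the update of $Z$. What the lower bounds exploit is therefore the use of the *same* kernel in every step.

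**The symmetric problem is different.** Consider $\frac14\|A-UU^\top\|^2$ with $A\succeq0$. Subtracting it from the kernel $\frac14\|U^\top U\|^2$ leaves a convex quadratic, for every such $A$. The unit step solves $U^+(U^+)^\top U^+=AU$, which is subspace iteration. Our lower bound tests the kernel against a matrix with a large negative component, and positive semidefiniteness excludes that matrix.

## Appendix B. Technical Lemmas and Proofs

### B.1 The Hessian at a minimizer

Expanding the square gives, for every $B$,

$$D_{g_B}(X+H,X)=\tfrac12\|H_1Z+UH_2+H_1H_2\|^2+\langle UZ-B,H_1H_2\rangle, \tag{B.1}$$

$$\nabla^2g_B(X)[H]=\|H_1Z+UH_2\|^2+2\langle UZ-B,H_1H_2\rangle. \tag{B.2}$$

At $X_*=(U_*,Z_*)\in\mathcal M$, write $Q=\nabla^2g_A(X_*)$ and $G=\nabla^2h(X_*)$.

First take $\Gamma=I$ and use the singular bases of $A$. Then $U_*=\binom S0$ and $Z_*=(S\ \ 0)$. Split $H_1=\binom ab$ and $H_2=(c\ \ d)$ accordingly, and put

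$$F=aS+Sc,\qquad w=\|bS\|^2+\|Sd\|^2\ge\sigma_K(\|b\|^2+\|d\|^2).$$

The matrix $A-A_K$ pairs only with the block $bd$ of $H_1H_2$. Hence

$$2|\langle A-A_K,H_1H_2\rangle|\le\frac{\sigma_{K+1}}{\sigma_K}\,w,\qquad Q[H]\ge\|F\|^2+\Big(1-\frac{\sigma_{K+1}}{\sigma_K}\Big)w. \tag{B.3}$$

It follows that

$$\ker Q=\{(U_*\Xi,-\Xi Z_*):\Xi\in\mathbb R^{K\times K}\},$$

which is the tangent space of $\mathcal M$. The same description holds at every minimizer, because the linear map $(U,Z)\mapsto(U\Gamma,\Gamma^{-1}Z)$ preserves $g_A$.

**Lemma B.1.** *Under Assumption A, if $G\succ0$, then $G^{-1}Q$ has an eigenvalue in $(0,1/\chi]$.*

*Proof.* If $h$ certifies $B$, then $G\succeq\nabla^2g_B(X_*)$. Let $e_K$ be the last coordinate vector of $\mathbb R^K$. For unit vectors $p,q$ with $\hat U^\top p=0$ and $\hat V^\top q=0$, set

$$H=H(p,q)=(p\,e_K^\top\Gamma,\ \Gamma^{-1}e_K\,q^\top).$$

Then $H_1H_2=pq^\top$ and $\|H_1Z_*+U_*H_2\|^2=2\sigma_K$.

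Call $E$ *normal* if $\hat U^\top E=0$ and $E\hat V=0$. For normal $E$ and every $\xi\in\ker Q$, formula (B.2) gives

$$\nabla^2g_{A_K-E}(X_*)[H+\xi]=2\sigma_K+2p^\top Eq. \tag{B.4}$$

*Case (i).* Take $p=u_{K+1}$ and $q=v_{K+1}$. With $E=A_K-A$, equation (B.4) gives $Q[H+\xi]=2(\sigma_K-\sigma_{K+1})$. The matrix $A_K-\sigma pq^\top$ has spectral norm $\sigma$, so it is certified. Therefore $G[H+\xi]\ge2(\sigma_K+\sigma)$. Choose $\xi$ so that $H+\xi$ is $G$-orthogonal to $\ker Q$. Its Rayleigh quotient is at most $1/\chi$, and this bounds the smallest positive eigenvalue.

*Case (iii).* The normal matrices form a space of dimension $(M-K)(N-K)>m$. Hence there is a normal $E$ with $\ell(E)=0$ and $\|E\|_2=\sigma_1$. Then $\|A-E\|_2=\sigma_1$, so $A-E$ is certified. Take a leading singular pair $p,q$ of $E$ and conclude as in case (i).

*Case (ii).* Given $p,q$, choose $B$ with the singular values of $A$ and $p^\top Bq=-\sigma_1$. By (B.2), $G[H]\ge2(\sigma_K+\sigma_1)$, whereas $Q[H]=2\sigma_K$.

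Let $n_0=\min(M,N)-K$. Choose linear isometries $x\mapsto p(x)$ and $x\mapsto q(x)$ from $\mathbb R^{n_0}$ into the two orthogonal complements. The directions $H(p(x),q(x))$ form an $n_0$-dimensional space on which $Q\le G/\chi$. By the Courant–Fischer theorem, at least $n_0>K^2$ eigenvalues are at most $1/\chi$. Only $K^2$ eigenvalues vanish. ∎

### B.2 Proof of Theorem 2.1

Since $G\succ0$ and $\nabla h$ is monotone along rays, there are $c_0,c_1>0$ with

$$\|\nabla h(X)-\nabla h(X_*)\|\ge c_0\min\{\|X-X_*\|,c_1\}\qquad\text{for all }X.$$

A step from $Y=X_*+O(\varepsilon)$ therefore ends at $X^+=X_*+O(\varepsilon)$. Linearizing (2.1) gives, uniformly over $\lambda_k\le\lambda$,

$$X^+-X_*=(I-\lambda_kG^{-1}Q)(Y-X_*)+o(\varepsilon).$$

Let $H$ be an eigenvector for the eigenvalue $\mu\in(0,1/\chi]$ of Lemma B.1. By induction, $X^k=X_*+\varepsilon x_kH+o(\varepsilon)$, where $x_{-1}=x_0=1$ and

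$$x_{k+1}=(1-\lambda_k\mu)\big(x_k+\gamma_k(x_k-x_{k-1})\big).$$

Since $Q[H]>0$, we obtain $e(X^n)/e(X^0)=x_n^2+o(1)$, uniformly in the parameters. Put $\eta=\lambda/\chi$. Without inertia, $x_n\ge(1-\eta)^n$.

With inertia, let $\delta_k=x_{k-1}-x_k$. We claim that $0\le\delta_k\le k\eta$ for $k\le n$. This holds for $k=0$. If it holds up to some $k<n$, then

$$1\ge x_k-\gamma_k\delta_k\ge1-\eta\big(k(k+1)/2+k\big)\ge0.$$

Consequently

$$\delta_{k+1}=\gamma_k\delta_k+\lambda_k\mu(x_k-\gamma_k\delta_k)\in[0,(k+1)\eta].$$

Summing gives $x_n\ge1-\eta n(n+1)/2\ge0$. ∎

### B.3 Local coordinates and proof of Theorem 2.2

Suppose that $h$ is strictly convex, that it is $C^3$ near $X_*$, and that $G\succ0$. For a constant step $\lambda$, the step map $\mathcal T$ is $C^2$ near $X_*$ by the inverse function theorem. It fixes the points of $\mathcal M$.

Choose smooth coordinates $(z,y)$ centered at $X_*$ in which $\mathcal M=\{y=0\}$, with axes at $X_*$ forming a $G$-orthonormal eigenbasis of $G^{-1}Q$. Let $\mu_i$ be the positive eigenvalues and let $\Lambda=\mathrm{diag}(1-\lambda\mu_i)$. As $(z,y)\to0$,

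$$\mathcal T(z,y)=(z,\Lambda y)+\omega(z,y),\qquad e(z,y)=\tfrac12\sum_i\mu_iy_i^2+o(\|y\|^2). \tag{B.5}$$

Here $\omega$ is $C^2$, with $\omega(z,0)=0$ and $D\omega(0)=0$.

**Lemma B.2.** *If also $G\succeq Q$ and $\lambda=1$, then the local factor is at most $1-\min_i\mu_i$. Sequences started close enough to $X_*$ stay in any prescribed neighborhood of it.*

*Proof.* We have $0<\mu_i\le1$ and $\omega=o(\|y\|)$. Fix $\vartheta\in(1-\min_i\mu_i,1)$. By (B.5), in a small neighborhood,

$$e(\mathcal TX)\le\vartheta^2e(X),\qquad \|\mathcal TX-X\|\le C\sqrt{e(X)}.$$

While the sequence remains there, its length is at most $C\sqrt{e(X^0)}/(1-\vartheta)$. For $X^0$ close enough to $X_*$, it therefore never leaves, and it converges. ∎

*Proof of Theorem 2.2.* Both $h$ and $h-\lambda g_A=(1-\lambda)h+\lambda(h-g_A)$ are $C^3$ and strongly convex. Thus $\mathcal T$ is a global diffeomorphism. Fix a rational $\vartheta\in(0,1-\lambda/\chi)$. It suffices to show that the set $\mathcal N$ of initial points with $\sqrt{e(X^k)}=o(\vartheta^k)$ is null.

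*Step 1: orbits from $\mathcal N$ converge.* A gradient step in $U$ with step size $\|Z\|_2^{-2}$ lowers $g_A$ by at least $\|\nabla_Ug_A\|^2/(2\|Z\|_2^2)$. Hence $\|\nabla_Ug_A\|^2\le2e(X)\|Z\|^2$, and this also holds for $Z=0$. The same argument for $Z$ gives

$$\|\nabla g_A(X)\|\le\sqrt{2e(X)}\,\|X\|.$$

By strong convexity, $\|X^{k+1}-X^k\|\le C\vartheta^k\|X^k\|$. The orbit is thus bounded and Cauchy, and its limit lies in $\mathcal M$.

*Step 2: fast orbits near $X_*\in\mathcal M$ lie on a graph.* Use (B.5), and let $J=\mathrm{diag}(I,\Lambda/\vartheta)$. Its diagonal entries are positive. By Lemma B.1, the largest entry $j$ exceeds one. Let $j'\in[1,j)$ be the largest entry different from $j$.

On a fixed neighborhood, $\|\partial_z\omega\|\le C\|y\|$. Choose $\eta>0$ such that

$$\zeta:=2(C+1)\eta/\vartheta<(j-j')/2.$$

Then choose an open coordinate ball $\mathcal V$ around $X_*$, inside that neighborhood, on which $\|\partial_y\omega\|\le\eta$. Let $\mathcal N_{\mathcal V}$ consist of the points whose orbit stays in $\mathcal V$ and satisfies $\|y_k\|\le\eta\vartheta^k$ for all $k\ge0$.

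For two such orbits, the vectors

$$\delta_k=\big(z_k-z_k',\ \vartheta^{-k}(y_k-y_k')\big)$$

are bounded. The mean value inequality gives $\|\delta_{k+1}-J\delta_k\|\le\frac\zeta2\|\delta_k\|$.

Split $\delta=(\delta^u,\delta^s)$, where $\delta^u$ is the component in the eigenspace of $j$. If $\|\delta_k^u\|\ge\|\delta_k^s\|$, then

$$\|\delta_{k+1}^u\|\ge(j-\zeta)\|\delta_k^u\|\ge(j'+\zeta)\|\delta_k^u\|\ge\|\delta_{k+1}^s\|.$$

Since $j-\zeta>1$, a nonzero $\delta_0$ in this cone would make $\delta_k$ unbounded. Distinct points of $\mathcal N_{\mathcal V}$ therefore satisfy $\|\delta_0^u\|<\|\delta_0^s\|$. So $\mathcal N_{\mathcal V}$ lies on a Lipschitz graph of positive codimension, and it is null.

*Step 3.* Cover $\mathcal M$ by countably many such balls. By Step 1 and (B.5), every orbit from $\mathcal N$ enters one of the sets $\mathcal N_{\mathcal V}$. Their preimages under the diffeomorphisms $\mathcal T^k$ are null. ∎

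### B.4 Proof of Theorem 2.3

Fix $n$. For $k\le n$, set

$$R_k=U^kZ^k-A,\qquad P_k=(U^n-U^k)(Z^n-Z^k),\qquad \Delta_k=D_h(X^n,X^k).$$

The steps are certified, so $\|R_k\|\le\rho$.

We first show that $\Delta_k\ge s\|P_k\|$. We may assume $P_k\ne0$.

In case (a), the matrix $B=A-(\sigma-\sigma_1)P_k/\|P_k\|$ is certified. By (B.1),

$$\Delta_k\ge D_{g_B}(X^n,X^k)\ge\langle R_k,P_k\rangle+(\sigma-\sigma_1)\|P_k\|\ge s\|P_k\|.$$

In case (b), take $B=sP_k/\|P_k\|$ and average the inequalities $D_h\ge D_{g_{-B}}$ and $D_h\ge-D_{g_B}$. By (B.1), this gives $\Delta_k\ge\langle B,P_k\rangle=s\|P_k\|$.

For $k<n$, the three-point identity and (2.1) yield

$$\begin{aligned}
\Delta_k-\Delta_{k+1}&=\lambda_k\langle\nabla g_A(X^k),X^k-X^n\rangle-D_h(X^k,X^{k+1})\\
&\le\lambda_k\langle R_k,\ R_k-R_n+P_k\rangle\\
&\le2\rho^2+\rho\,\Delta_k/s.
\end{aligned}$$

Let $\bar\Delta=\max_k\Delta_k$. Since $\Delta_n=0$, summation gives $\bar\Delta\le n(2\rho^2+\rho\bar\Delta/s)$.

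If $2n\rho\le s$, it follows that $\bar\Delta\le4n\rho^2$, and so $\|P_0\|\le4n\rho^2/s$. Because $\Pi_1U^0=0$ and $Z^0\Pi_2=0$,

$$\Pi_1P_0\Pi_2=\Pi_1A\Pi_2+\Pi_1R_n\Pi_2.$$

Thus $\|R_n\|\ge\beta-\|P_0\|$, which is the claim.

If $2n\rho>s$, the claimed lower bound is negative, since $\beta=\|\Pi_1R_0\Pi_2\|\le\rho$. ∎

### B.5 Proofs of Theorems 2.4 and 2.5

The kernels in these theorems are invariant under orthogonal changes of basis in $\mathbb R^M$, $\mathbb R^K$ and $\mathbb R^N$. At a balanced minimizer we may therefore use the block notation of Section B.1.

**Lemma B.3.** *Let $\nu\ge0$ and $\tau>0$, and suppose that $G=\nabla^2h_{\nu,\tau}(X_*)\succ0$ at a balanced minimizer. Then every positive eigenvalue of $G^{-1}Q$ is at least $(\sigma_K-\sigma_{K+1})/t$, where*

$$t=\max\Big\{(1+\nu)\sigma_K+\tau,\ \ \tfrac32(1+\nu)\sigma_K+\tfrac\tau2\Big\}.$$

*For $\nu=1$, we also have $G-Q\succeq\tau I$.*

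*Proof.* Direct expansion gives

$$G[H]=\|F\|^2+w+2\,\mathrm{tr}(Sa\,cS)+\nu\nabla^2\psi[H]+\tau\|H\|^2,$$

$$\nabla^2\psi[H]=w+\|aS\|^2+\|Sc\|^2+\tfrac12\|Sa+a^\top S\|^2+\tfrac12\|cS+Sc^\top\|^2.$$

By adding an element of $\ker Q$, we can replace $(a,c)$ by any pair with the same $F$. Let $H'$ be obtained from $H$ by choosing

$$a_{ij}=\frac{\sqrt{\sigma_j}}{\sigma_i+\sigma_j}F_{ij},\qquad c_{ij}=\frac{\sqrt{\sigma_i}}{\sigma_i+\sigma_j}F_{ij}.$$

For this choice,

$$\|a\|^2+\|c\|^2\le\frac{\|F\|^2}{2\sigma_K},\qquad \|Sa\|^2=\|cS\|^2\le\tfrac14\|F\|^2,$$

$$\nabla^2\psi[H']\le w+\sum_{i,j}\frac{\sigma_i^2+\sigma_j^2+4\sigma_i\sigma_j}{(\sigma_i+\sigma_j)^2}F_{ij}^2\le w+\tfrac32\|F\|^2.$$

Together with (B.3), these bounds give

$$G[H']\le\Big(\tfrac32(1+\nu)+\frac{\tau}{2\sigma_K}\Big)\|F\|^2+\Big(1+\nu+\frac\tau{\sigma_K}\Big)w\le\frac{t}{\sigma_K-\sigma_{K+1}}\,Q[H].$$

An eigenvector $H$ with positive eigenvalue is $G$-orthogonal to $\ker Q$, so $G[H]\le G[H']$. The first claim follows.

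For the second claim, let $H$ be arbitrary. We have

$$\tfrac12\|Sa+a^\top S\|^2=\|Sa\|^2+\mathrm{tr}(aS\,aS)\ge\|Sa\|^2-\|aS\|^2.$$

The analogous bound for $c$ gives $\nabla^2\psi[H]\ge w+\|Sa\|^2+\|cS\|^2$. By (B.3), for $\nu=1$,

$$(G-Q)[H]=\nabla^2\psi[H]+2\,\mathrm{tr}(Sa\,cS)+2\langle A-A_K,H_1H_2\rangle+\tau\|H\|^2\ge\tau\|H\|^2.\qquad∎$$

*Proof of Theorem 2.4.* Let $\varphi(x)=\frac\sigma2x+\frac14(x-\sigma)_+^2$. This function is convex and $C^1$, with $\varphi'(x)=\frac12\max\{\sigma,x\}$. Put $\phi(W)=\mathrm{tr}\,\varphi(WW^\top)$. Then

$$h_\star=g_0+\phi(U)+\phi(Z^\top).$$

For convex $C^1$ functions $\varphi$, the map $\mathrm{tr}\,\varphi$ is convex and $C^1$ on symmetric matrices, with gradient $\varphi'$ [17]. Its tangent inequality at $WW^\top$ gives

$$D_\phi(W+Y,W)\ge\langle\varphi'(WW^\top),YY^\top\rangle\ge\tfrac12\max\{\sigma\|Y\|^2,\ \|W^\top Y\|^2\}. \tag{B.6}$$

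*Admissibility.* If $\|B\|_2\le\sigma$, then (B.1) and the first bound in (B.6) give

$$D_{h_\star-g_B}(X+H,X)\ge\tfrac\sigma2\|H\|^2+\langle B,H_1H_2\rangle\ge0.$$

*Convexity.* Note that $\langle UZ,H_1H_2\rangle=\langle U^\top H_1,ZH_2^\top\rangle$. Hence (B.1) and the second bound in (B.6) give

$$D_{h_\star}(X+H,X)\ge\tfrac12\|H_1Z+UH_2+H_1H_2\|^2+\tfrac12\|U^\top H_1+ZH_2^\top\|^2\ge0.$$

*Strict convexity.* If the left side vanishes, then by convexity it vanishes for all $tH$ with $t\in[0,1]$. The first square then forces $H_1H_2=0$. In that case (B.1) and (B.6) give $0\ge\frac\sigma2\|H\|^2$, so $H=0$. Also $h_\star\ge\frac\sigma2\|X\|^2$, so every BPG step exists and is unique.

*Rate.* At a balanced minimizer, $\|U_*\|_2^2=\|Z_*\|_2^2=\sigma_1<\sigma$. Thus $h_\star=h_{0,\sigma}$ nearby, and $G\succeq(\sigma-\sigma_1)I$ by (B.2). Admissibility gives $G\succeq Q$. Lemma B.3 applies with $t=\sigma+\sigma_K$, and Lemma B.2 completes the proof. ∎

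*Proof of Theorem 2.5.* In stacked form, $\nabla h_{1,\tau}(X)=X(X^\top X+\tau I)$, and $\nabla h_{1,\tau}(X)-\nabla g_A(X)$ is the matrix $W$ of (1.2). The proposed iterate satisfies

$$\nabla h_{1,\tau}(X^+)=W\,O\,\mathrm{diag}(\omega_jr_j^3+\tau r_j)\,O^\top=W.$$

This proves part 1.

The functions $\psi$ and $g_0+\psi=\frac14\|X^\top X\|^2$ are convex, because they are sums of fourth powers of Schatten 4-norms. Hence $h_{1,\tau}$ and $h_{2,\tau}$ are strongly convex. Up to constants,

$$h_{\nu,\sigma}-g_B=\nu\psi+\tfrac\sigma2\|X\|^2+\langle B,UZ\rangle,$$

$$h_{2,\sigma}+g_B=2(g_0+\psi)+\tfrac\sigma2\|X\|^2-\langle B,UZ\rangle.$$

Both are convex when $\|B\|_2\le\sigma$. Lemmas B.2 and B.3, with $t\le\sigma+\frac32(1+\nu)\sigma_K$, prove parts 2 and 3.

For part 4, Lemma B.3 gives $t\le4\sigma_K$ and $G-Q\succeq\tau I$. Thus $h_{1,\tau}-g_A$ is convex on a ball around $X_*$. Lemma B.2 gives the rate and keeps the iterates in this ball, where the backtracking inequality holds. ∎

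*The row for $h_a$.* At a balanced minimizer,

$$\nabla^2h_a=tI+6\,X_*\otimes X_*,\qquad t=\|A\|+6(\sigma_1+\dots+\sigma_K).$$

The direction $H(u_{K+1},v_{K+1})$ has squared norm $2$ and is orthogonal to $X_*$ and to $\ker Q$. It is therefore $G$-orthogonal to $\ker Q$, and its Rayleigh quotient is $(\sigma_K-\sigma_{K+1})/t$. The argument of Section B.2 gives the stated bound.

## References

1. M. C. Mukkamala and P. Ochs. Beyond alternating updates for matrix factorization with inertial Bregman proximal gradient algorithms. NeurIPS, 2019. arXiv:1905.09050.
2. H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42, 2017.
3. J. Bolte, S. Sabach, M. Teboulle and Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.* 28, 2018.
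4. M. C. Mukkamala, P. Ochs, T. Pock and S. Sabach. Convex-concave backtracking for inertial Bregman proximal gradient algorithms in non-convex optimization. arXiv:1904.03537.
5. G. H. Golub and C. F. Van Loan. *Matrix Computations*, 4th ed. Johns Hopkins University Press, 2013.
6. R.-A. Dragomir, A. d'Aspremont and J. Bolte. Quartic first-order methods for low-rank minimization. arXiv:1901.10791.
7. A. V. Bidanets and F. S. Stonyakin. First-order optimization methods with generalized smoothness for low-rank matrix factorization. arXiv:2610.19059.
8. Variable Bregman proximal gradient algorithms and applications. arXiv:2612.40860.
9. A. A. Ahmadi and G. Hall. DC decomposition of nonconvex polynomials with algebraic techniques. *Math. Program.* 169, 2018.
10. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.* 194, 2022.
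11. J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.
12. T. Tong, C. Ma and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *J. Mach. Learn. Res.* 22, 2021.
13. K. Lange. *MM Optimization Algorithms*. SIAM, 2016.
14. M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
15. Q. Li, Z. Zhu, G. Tang and M. B. Wakin. Provable Bregman-divergence based methods for nonconvex and non-Lipschitz problems. arXiv:1904.09712.
16. G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3, 1993.
17. A. S. Lewis. Convex analysis on the Hermitian matrices. *SIAM J. Optim.* 6, 1996.
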